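# Where Metastability Ends in a System of Spiking Neurons with Sublinear Threshold and Short-Lived Facilitation

Claude

*Autonomous unpublished manuscript*

## Abstract

André and Pouzat modeled working memory by $N$ stochastic neurons with threshold $\theta$, spiking rate $\beta$ and facilitation loss rate $\lambda$, and argued numerically that the extinction time is memoryless. We study how far this holds when $\log N\ll\theta\ll N$ and $\rho=N\beta^2/\lambda^2$ is of order $\theta$. The spike train is then governed by a linear recursion with random coefficients, from which we obtain the exact exponential order of the mean lifetime. If $(\log N)^3\ll\theta\ll N^{1/5}$, the extinction time of the fully excited network is asymptotically exponential if and only if $(\rho-e\theta)/\theta^{1/3}\to+\infty$. In that case we give its mean in closed form up to a factor $1+o(1)$, and no initial state does asymptotically better. If instead this ratio has a finite limit and $(\log N)^3\ll\theta\ll N^{3/7}$, we identify the limit law and prove that relaxation to the quasi-stationary distribution takes at least a fixed fraction of the lifetime.

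## 1 Introduction

### 1.1 The neurobiological question

While a monkey holds a cue in memory, some of its prefrontal neurons keep firing, and the animal tends to err when this firing is interrupted [12]. A model of such activity should say how long it lasts and how many neurons are needed to make it last. André and Pouzat [1], simplifying [13], proposed a network in which a spike is transmitted only if the synapse is still facilitated by the previous one. They proved that it has a unique quasi-stationary distribution (QSD) and computed the extinction rate for five neurons. Larger networks were studied by simulation and by a heuristic moment equation.

We consider thresholds that are large but small compared with $N$. The transition between brief and persistent activity then takes place when facilitation is short-lived, $\beta/\lambda\asymp\sqrt{\theta/N}$. In this regime the lifetime can be computed.

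### 1.2 Metastability and its limits

Metastability in the sense of [5] requires an asymptotically exponential extinction time. The route to this property suggested in [1] is to show that relaxation to the QSD is much faster than absorption. Exponential limits have been proved for other neuronal models [18, 19], and exponentially long confinement for stable mean-field diffusions [6]. Large networks with short-term plasticity are studied in [8, 13], and WKB expansions of lifetimes near a bifurcation of one-dimensional population models in [3]. We know of no published rigorous asymptotics for the lifetime of the present network.

Throughout, $\log N\ll\theta\ll N$ and $\rho=N\beta^2/\lambda^2\asymp\theta$. We prove three results.

- Theorem 7.1 gives the exact exponential order of the longest mean lifetime. This is a sharp lower bound on the number of neurons needed for a prescribed lifetime exponent.
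- Theorem 7.2 shows that for $\rho=e\theta+O(\theta^{1/3})$ the lifetime has order $\theta^{1/3}$ and relaxation takes at least as long in order. It assumes $(\log N)^3\ll\theta\ll N^{3/7}$.
- Theorem 7.3 shows that the fully excited network is asymptotically memoryless exactly above this window, and gives the mean lifetime there with its prefactor. It assumes $(\log N)^3\ll\theta\ll N^{1/5}$.

The key observation is that the variables $e^{-\lambda t_n}$, where $t_n$ are the times of transmitted spikes, approximately obey a *linear* recursion of order $\theta$. Extinction corresponds to its first change of sign. For $\theta=2$ the recursion is Dyson's disordered chain [9], and we adapt his method of analytic continuation and Schmidt's counting of sign changes [20]; see [10] for a review. The recursion of general order also occurs in disordered spin chains [2] and for the random Lax matrices studied numerically in [14].

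### 1.3 Overview

Section 2 recalls the model. Section 3 reduces it to the recursion, whose deterministic properties are established in Section 4. The mean index of the first sign change is computed in Section 5, and limit laws are derived in Section 6. The theorems on the network are stated and proved in Section 7. A saddle-point computation is left to the Appendix.

## 2 Definition of the model

### 2.1 The network

Each of $N$ neurons has a potential in $\{0,\dots,\theta\}$ and is either facilitated or not. A neuron with potential $\theta$ is *active* and spikes at rate $\beta$. A spike resets its potential to $0$ and leaves it facilitated. If the neuron was already facilitated, the spike is *efficient*: every other potential below $\theta$ increases by one. Facilitation is lost at rate $\lambda$. We choose the time unit so that $\lambda=1$.

Let $z_{i,1}$ and $z_{i,0}$ count the facilitated and unfacilitated neurons with potential $i$. The absorbing region of [1] is
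$$A=\bigcup_{i=1}^{\theta}\Big\{\sum_{j\ge i}z_{j,1}\le\theta-i\Big\}\cup\Big\{z_{\theta,0}+\sum_{j\ge 0}z_{j,1}\le\theta\Big\},$$
and the extinction time $T$ is its hitting time. A state lies in $A$ if $z_{\theta,1}=0$, and outside $A$ if $z_{\theta,1}>\theta$. At most $\theta$ efficient spikes occur after $T$ [1, Section 3.1].

We write $\mathbb P_x$ for the law started from $x$. Without a subscript, all neurons start active and facilitated, as in the lifetime simulations of [1]. The QSD $\mu$ satisfies $\mathbb P_\mu(T>t)=e^{-\gamma t}$, so that
$$1/\gamma\le\max_x\mathbb E_xT.\tag{1}$$

### 2.2 The scaling

The parameters depend on $N$, and we assume that
$$\log N\ll\theta\ll N,\qquad \rho:=N\beta^2\asymp\theta.\tag{2}$$
In particular $\beta\to0$. Put
$$s=\theta^{2/3}\Big(\frac{\rho}{e\theta}-1\Big).$$
For $\rho>e\theta$, let $\tau_-<1<\tau_+$ be the solutions of $\tau e^{-\tau}=\theta/\rho$. To leading order, this is the moment equation of [1] with $\theta/(\beta\tau)$ active facilitated neurons. Define
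$$d=\tau_+-\tau_-,\qquad \Delta=\theta d\Big(\frac1{\tau_-\tau_+}-1\Big),\qquad \Gamma=\frac{d}{2\pi\tau_+}\sqrt{\frac{1-\tau_-}{\tau_+-1}}\;e^{-\Delta}.\tag{3}$$
Write $\Delta=\theta\Lambda(\rho/\theta)$ and set $\Lambda=0$ on $(0,e]$. The function $\Lambda$ is continuous, and increases strictly to infinity on $[e,\infty)$.

## 3 From the network to a linear recursion

### 3.1 The reduced process

Given times $0<t_1<t_2<\cdots$, set $t_n=0$ for $n\le0$, and let
$$\tau(t)=t-t_{n-\theta}\qquad(t_{n-1}\le t<t_n)$$
be the age of the $\theta$-th most recent one. Adding points, or moving past points later, can only lower $\tau$.

Take the $t_n$ to be the efficient spikes. A neuron that has spiked is active again exactly when its last spike is older than $\tau(t)$. About $N\beta e^{-\tau(t)}$ such neurons should still be facilitated, so efficient spikes should have intensity about $\rho e^{-\tau(t)}$.

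Accordingly, let $\Pi$ be a unit Poisson process on $(0,\infty)^2$. The *reduced process* $Y_\rho$ keeps the time of a point $(t,y)\in\Pi$ when $y\le\rho e^{-\tau(t-)}$, with $\tau$ computed from the times already kept. Let $\zeta_\rho$ be its last time, or $0$ if there is none. By induction on the points, $\zeta_\rho$ is nondecreasing in $\rho$.

For independent mean-one exponential variables $E_n$, define
$$U_n=U_{n-1}-\rho^{-1}E_nU_{n-\theta},\qquad U_{1-\theta}=\dots=U_0=1,\tag{4}$$
and let $L=L(\rho)=\min\{n:U_n\le0\}$.

**Lemma 3.1.** *The process $Y_\rho$ has the law of $(-\log U_n)_{1\le n<L}$.*

**Proof.** The integrated intensity from $t_{n-1}$ to $t$ is $\rho e^{t_{n-\theta}}(e^{-t_{n-1}}-e^{-t})$. Setting it equal to $E_n$ gives (4) with $U_n=e^{-t_n}$. There is no solution precisely when $U_n\le0$. $\square$

### 3.2 How good the reduction is

**Proposition 3.2.** *Assume (2). Let $\log N\le\kappa=O(\theta)$, and let $\varepsilon\to0$ with $\varepsilon\gg\beta+\sqrt{\beta\kappa/\theta}$. Put $\rho^\pm=(1\pm\varepsilon)\rho$. Uniformly in $0\le t\le e^\kappa$,*
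$$\max_x\mathbb P_x(T>t+6\log N)\le\mathbb P(\zeta_{\rho^+}>t)+o(1),$$
$$\mathbb P(T>t)\ge\mathbb P(\zeta_{\rho^-}>t+6\log N)-o(1).$$

**Proof.** Choose $R\to\infty$ with $R\le\log N$ and $\varepsilon\ge e^R(\beta+\sqrt{\beta\kappa/\theta})$. Set $H=2e^\kappa$.

*Construction.* Give each neuron independent Poisson processes on $\mathbb R$ of spike marks (rate $\beta$) and loss marks (rate $1$). After time $0$, a spike mark produces a spike if the neuron is active, and a loss mark removes facilitation.

Efficient spikes have intensity $\beta X(t-)$, where $X=z_{\theta,1}$. Give each of them an independent uniform height in $[0,\beta X(t-)]$, and add the points of an independent unit Poisson process that lie above this graph. The result $\Pi$ is a unit Poisson process for the joint filtration (Poisson embedding, [4]). We use it to drive the reduced processes.

*Counting neurons.* For $0\le u\le R$, define two counts.

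- $X^+(t,u)$ counts neurons with no loss mark in $(t',t)$, either for $t'=0$ or for one of their spike marks $t'\le t-u$.
- $X^-(t,u)$ counts neurons whose last mark before $t$ is a spike mark $t'<t-u$, and which have no spike mark in $[t'-R,t')$.

Both are binomial and nonincreasing in $u$. The first has success probability at most $e^{-t}+\beta e^{-u}$. The second has success probability
$$\frac{\beta}{1+\beta}e^{-\beta R-(1+\beta)u}=\beta e^{-u}(1+O(\beta R)).$$

Call $t$ *bad* if, for some $u\le R$, either $\beta X^-(t,u)<\rho^-e^{-u}$, or $t\ge2\log N$ and $\beta X^+(t,u)>\rho^+e^{-u}$. Chernoff's inequality on a grid of mesh $\varepsilon/10$ gives
$$\mathbb P(t\text{ is bad})\le N\exp(-c\varepsilon^2\rho e^{-R}/\beta)\le\exp(-c'e^R\kappa).$$
Badness is predictable. By the compensation formula and a union bound, the following therefore holds with probability tending to one.

(a) No integer in $[0,H]$ is bad, and no point of $\Pi$ in $[0,H]\times[0,N]$ occurs at a bad time.

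A Poisson variable with mean $2\rho Re^{-R/2}=o(\theta)$ reaches $\theta/4$ with probability $o(e^{-K\theta})$ for every fixed $K$. So the following also holds with probability tending to one.

(b) Every subinterval of $[0,H]$ of length $R/2$ carries fewer than $\theta/4$ points of $\Pi$ below height $2\rho e^{-R/2}$.

*Upper bound.* For any initial state, $X(t-)\le X^+(t,\tau(t-)\wedge R)$. By (a), efficient spikes in $[2\log N,H]$ have height at most $\rho^+e^{-(\tau(t-)\wedge R)}$.

Start $Y_{\rho^+}$ afresh at $t_*=2\log N+R$. Let $\sigma$ be the first time from $t_*$ on at which the network has $\tau\ge R$. By induction, $Y_{\rho^+}$ keeps every efficient spike in $(t_*,\sigma\wedge H)$. Measuring $\zeta_{\rho^+}$ from $t_*$, we get
$$\sigma\wedge H\le t_*+\zeta_{\rho^+}+R.$$

Suppose that $\sigma\le H$. On $(\sigma-R/2,\sigma]$ we have $\tau\ge R/2$, so by (b) this interval contains fewer than $\theta/4$ efficient spikes. A neuron producing one of the next $\lceil\theta/2\rceil$ efficient spikes thus cannot have spiked since $\sigma-R/2$. These neurons are therefore distinct and are counted by $X^+(\lfloor\sigma\rfloor,R/2-1)$. Moreover, their first mark after $\sigma$ is a spike mark.

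If $\lfloor\sigma\rfloor$ is not bad, the expected number of such neurons, given the past at $\sigma$, is at most $\rho^+e^{1-R/2}=o(\theta)$. With high probability, then, fewer than $\theta/2$ efficient spikes follow $\sigma$, and no neuron that spikes after $\sigma$ is ever active again. With high probability every neuron also has a loss mark in $(\sigma,\sigma+2\log N]$. Hence $X(\sigma+2\log N)=0$ and $T\le\sigma+2\log N$. This proves the first inequality.

*Lower bound.* Start from the fully excited state. Let $\sigma_0$ and $\sigma^-$ be the first times at which $\tau$ reaches $R$ in the network and in $Y_{\rho^-}$, both started at $0$.

For $t\le\sigma_0$ we have $X(t-)\ge X^-(t,\tau(t-))$. Indeed, a counted neuron with $t'<0$ is still in its initial state. If $t'>0$, then before $t'$ it either had never spiked or had received $\theta$ inputs since its last spike. So it spiked at $t'$, has stayed facilitated, and has since received $\theta$ more inputs.

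By (a) and induction, every point of $Y_{\rho^-}$ up to $\sigma_0\wedge H$ is an efficient spike. Thus $\sigma_0\ge\sigma^-\wedge H$. Also $T\ge\sigma_0-2R$, since otherwise $2\theta$ efficient spikes would follow $T$.

Finally suppose that $\sigma^-\le H$. By (b), as above, the next $\lceil\theta/2\rceil$ points of $Y_{\rho^-}$ lie under the curve $\rho e^{-R/2-(t-\sigma^-)}$, $t>\sigma^-$. With high probability this region contains fewer than $\theta/2$ points of $\Pi$, and none after $\sigma^-+2\log N$. So $\zeta_{\rho^-}\le\sigma^-+2\log N$, and the second inequality follows. $\square$

## 4 Cutting the recursion into pieces

### 4.1 Zeros and sign changes

In this section the $E_i$ are arbitrary nonnegative numbers. For a finite integer interval $I$, let
$$Z_I(z)=\sum_{W}\prod_{i\in W}(-zE_i),$$
where $W$ ranges over the subsets of $I$ whose elements are at mutual distance at least $\theta$. Separating the sets that contain $n$ shows that $U_n=Z_{[1,n]}(1/\rho)$. With $z=1/\rho$, the ratios $r_n=U_n/U_{n-1}$ satisfy
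$$r_n=1-\frac{zE_n}{r_{n-1}\cdots r_{n-\theta+1}}.\tag{5}$$
While the earlier ratios are positive, $r_n$ is increasing in them and decreasing in $E_n$.

The polynomial $Z_I$ is a weighted independence polynomial of a claw-free graph, and the reality of its zeros is a weighted instance of the theorem of Chudnovsky and Seymour [7]. A direct proof gives the extra information we need.

**Lemma 4.1.** *We have $Z_I(z)=\prod_j(1-u_jz)$ with all $u_j>0$. Put $u(I)=\max_ju_j$ (or $0$ if $Z_I=1$) and $S_I(\rho)=\#\{j:u_j>\rho\}$. Then:*

1. *If $U_0,\dots,U_n$ are nonzero, their number of sign changes is $S_{[1,n]}(\rho)$.*
2. *The number $u(I)$ is nondecreasing in the weights and in $I$.*
3. *For adjacent intervals, $|S_{I\cup J}-S_I-S_J|\le2$.*

**Proof.** Run (4) with a complex $z$ of argument $\varphi\in(0,\pi]$ in place of $1/\rho$. We claim that $U_n\ne0$ and that its phase $\psi_n=-\operatorname{Im}\log U_n$, continued from the negative axis, satisfies
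$$\psi_{n-1}\le\psi_n\le\psi_{n-\theta}+\pi-\varphi.\tag{6}$$
The summands $U_{n-1}$ and $-zE_nU_{n-\theta}$ have phases $\psi_{n-1}$ and $\psi_{n-\theta}+\pi-\varphi$. By induction, the second exceeds the first by an amount in $[0,\pi-\varphi]$. Their sum is therefore nonzero and has an intermediate phase, which proves the claim.

All zeros are thus positive reals. As $z\to1/\rho$ from above, $\psi_n\to\pi S_{[1,n]}(\rho)$. The increments are $0$ or $\pi$ by (6), which proves part 1. Part 2 follows from part 1 and (5), since shrinking $I$ amounts to setting weights to zero.

For part 3, let $J'$ consist of the first $\theta$ sites of $J$, or all of $J$ if it is shorter. Multiply their weights by $t\in[0,1]$. For $\operatorname{Im}z>0$ the resulting polynomial is affine in $t$, never vanishes, and goes from $Z_IZ_{J\setminus J'}$ to $Z_{I\cup J}$. Its phase changes by less than $\pi$, so $|S_{I\cup J}-S_I-S_{J\setminus J'}|\le1$. Applying (6) to the reversed weights gives $|S_J-S_{J\setminus J'}|\le1$. These bounds hold off a finite set of $\rho$, and hence everywhere by right-continuity. $\square$

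### 4.2 Extinction has a local cause

**Lemma 4.2.** *There is an absolute constant $C_0$ such that, for every $\ell\ge1$, every interval $I$ contains an interval $J$ with*
$$|J|\le\ell,\qquad u(J)\ge(1-C_0\theta^2/\ell^2)\,u(I).$$

**Proof.** By enlarging $C_0$ we may assume that $|I|>\ell\ge100\theta$ and $u(I)>0$. Split $I$ into three consecutive, nearly equal parts $I_1,I_2,I_3$. Put $k=\lfloor|I_2|/\theta\rfloor$ and $m=\lfloor k/2\rfloor$.

Induction in (5) shows that $r_n$ modulo $z^{j+1}$ depends only on the weights in $[n-j\theta,n]$. Multiplying over $n\in I_3$ gives
$$Z_I/Z_{I_1\cup I_2}\equiv Z_{I_2\cup I_3}/Z_{I_2}\pmod{z^{k+1}}.$$
The coefficient of $z^j$ in $-\log Z_I$ is $\int_0^\infty u^{j-1}S_I(u)\,\mathrm du$. Therefore
$$D=S_I+S_{I_2}-S_{I_1\cup I_2}-S_{I_2\cup I_3}$$
is orthogonal to all polynomials of degree less than $k$. By Lemma 4.1, $|D|\le4$ and $D$ vanishes above $u(I)$.

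Write $\max\{u(I_1\cup I_2),u(I_2\cup I_3)\}=(1-\delta)u(I)$, and use the variable $v=1-u/u(I)\in[0,1]$. Then $D\ge1$ for $0<v<\delta$. Test $D$ against the Jackson kernel
$$P(v)=\Big(\frac{\sin m\phi}{\sin\phi}\Big)^4,\qquad v=\sin^2\phi,$$
a nonnegative polynomial of degree $2m-2$. It satisfies $P(v)\le v^{-2}$, and $P(v)\ge(2m/\pi)^4$ for $v\le m^{-2}$. If $\delta\ge m^{-2}$, then
$$(2/\pi)^4m^2\le\int_0^\delta P\le4\int_\delta^1P\le4/\delta.$$
In every case, $\delta\le25/m^2$.

So $I$ has a subinterval of length at most $3|I|/4$ on which $u$ loses a fraction at most $C\theta^2/|I|^2$. Repeat until the length is at most $\ell$. The losses are bounded by a geometric series with sum $O(\theta^2/\ell^2)$. $\square$

## 5 The mean number of spikes

We return to exponential weights. Almost surely $L(\rho)=\min\{n:u([1,n])>\rho\}$. Lemma 4.1 gives
$$\mathbb P(L>n+m)\le\mathbb P(L>n)\mathbb P(L>m),\qquad\text{hence}\qquad\mathbb P(L\le m)\le m/\mathbb EL.\tag{7}$$
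Integrating along a path that ends on the line $\operatorname{Im}\tau=\pi$, define
$$\mathcal J_k=\int_0^{-\infty+i\pi}\tau^k\exp(\rho e^{-\tau})\,\mathrm d\tau,\qquad \nu=\frac1{\pi(\theta-1)}\operatorname{Im}\frac{\mathcal J_{\theta-1}}{\mathcal J_{\theta-2}}.$$
A removable singularity of the quotient is filled in by continuity in $\rho$.

**Proposition 5.1.** *For all $\theta\ge2$ and $\rho>0$,*
$$\theta-1\le\frac1\nu-\mathbb EL\le2(\theta-1).$$

**Proof.** We first show, by Dyson's method, that $\nu$ is the mean density of sign changes.

Take $z=-1/x$ with $x>0$. Let $\Sigma$ be the sum of $\theta-1$ consecutive variables $\log r_k$. By (5), the next one has conditional density
$$xe^{\Sigma+y}\exp(xe^\Sigma-xe^{\Sigma+y}),\qquad y>0.$$
Multiplied by $\exp(-xe^\Sigma)$, this is symmetric in all $\theta$ variables. Hence the density proportional to $\exp(-xe^\Sigma)$ on $(0,\infty)^{\theta-1}$ is stationary.

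The recursion now has positive coefficients. The solution with stationary initial ratios and first term $1$ therefore lies between $U_n$ and $e^\Sigma U_n$. It follows that $\Omega_n(z)=n^{-1}\mathbb E\log Z_{[1,n]}(z)$ converges on the negative axis to
$$\Omega(z)=\frac{F_{\theta-1}(x)}{(\theta-1)F_{\theta-2}(x)},\qquad F_k(x)=\int_0^\infty y^k\exp(-xe^y)\,\mathrm dy.$$
Since $\sum_ju_j=\sum_{i\le n}E_i$, the functions $\Omega_n$ are locally uniformly bounded on $\mathbb C\setminus[0,\infty)$. By Vitali's theorem they converge throughout that domain.

In the upper half-plane, $-\pi^{-1}\operatorname{Im}\Omega_n$ is the Poisson integral of
$$y\mapsto n^{-1}\mathbb ES_{[1,n]}(1/y)\,\mathbf 1_{y>0},$$
which is nondecreasing with values in $[0,1]$. Every pointwise subsequential limit of these functions has Poisson integral $-\pi^{-1}\operatorname{Im}\Omega$.

Moving the endpoint of the integral $F_k$ to $\infty-i\arg x$ continues $\Omega$ meromorphically across the positive axis from above. There is no pole on that axis, because $\operatorname{Im}\Omega$ is bounded above it. Each subsequential limit thus equals the continuous boundary value almost everywhere and, being monotone, everywhere on $(0,\infty)$. At $z=1/\rho$ we have $x=\rho e^{i\pi}$ and $F_k=(-1)^{k+1}\mathcal J_k$. Hence
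$$n^{-1}\mathbb ES_{[1,n]}(\rho)\to\nu.\tag{8}$$

Now let $n_1=L<n_2<\cdots$ be the indices of the sign changes. Inductively, the $\theta$ terms before $n_j$ have the same sign. By (4), $r_k\ge1$ for $n_j<k<n_j+\theta$, and $r_k\le1$ for $n_j+\theta\le k<n_{j+1}$. Let $L^{(m)}$ be the copy of $L$ built from $E_{m+1},E_{m+2},\dots$. Monotonicity in (5) gives
$$\theta-1+L^{(n_j+\theta-1)}\le n_{j+1}-n_j\le2\theta-2+L^{(n_j+2\theta-2)}.$$
The $n_j$ are stopping times, and $L$ has a geometric tail. By the martingale law of large numbers, all limit points of $n_j/j$ lie in $[\mathbb EL+\theta-1,\mathbb EL+2\theta-2]$ almost surely. Fatou's lemma and (8) finish the proof. $\square$

The integrals have two real saddle points, $\tau_-$ and $\tau_+$. Their evaluation is carried out in the Appendix.

**Lemma 5.2.** *Suppose that $\rho\asymp\theta$ and $s\to+\infty$. Then $\Delta\asymp\theta d^3\to\infty$ and*
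$$\nu\sim\tau_-\Gamma/\theta\asymp(d/\theta)e^{-\Delta}=o(\theta^{-4/3}).$$
*Multiplying $\rho$ by $1+o(1/(\theta d))$ multiplies $\nu$ and $\Gamma$ by $1+o(1)$.*

## 6 Solution for $\theta$ big

In this section $\theta\to\infty$ and $\rho\asymp\theta$. We realize $Y_\rho$ by $t_n=-\log U_n$, so that $\zeta_\rho=t_{L-1}$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

### 6.1 Converting spikes into time

The last few spikes take little time. The half-delay estimate used below is borrowed from the oscillation theory of delay equations [16].

**Lemma 6.1.** *Suppose that $n_0\to\infty$, $n_0/\theta\gg\log n_0$ and $L=O_P(n_0)$. If $M<L$ is a random index with $L-M=o_P(n_0)$, then $\zeta_\rho-t_M=o_P(n_0/\theta)$.*

**Proof.** Put $p=\lfloor\theta/2\rfloor$. If $n+p<L$, summing (4) gives $U_n\ge\rho^{-1}(E_{n+1}+\dots+E_{n+p})U_{n-p}$. Thus
$$t_n-t_{n-p}\le\log\frac{\rho}{E_{n+1}+\dots+E_{n+p}},$$
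and the right side has bounded second moment. There are $O_P(n_0/\theta)$ consecutive blocks of length $p$ before $L$, of which $o_P(n_0/\theta)$ meet $[M,L]$. By Cauchy–Schwarz, these contribute $o_P(n_0/\theta)$, apart from the last $\theta$ indices.

Given the past, $U_n/U_{n-\theta}$ has density at most $\rho$. So $\mathbb P(n<L,\ t_n-t_{n-\theta}>3\log n_0)\le\rho n_0^{-3}$. A union bound shows that the last $\theta$ indices contribute $O_P(\log n_0)$. $\square$

We also need a variation-of-constants formula. For $\omega\in[1-1/\theta,1)$, put
$$\rho_0=\frac1{\omega^{\theta-1}(1-\omega)},\qquad b=\frac{1-\omega}{\omega}\le\frac1{\theta-1},\qquad\xi_n=\frac{\rho_0}{\rho}E_n-1.$$
Let $V_n=\omega^{-(n+\theta-1)}U_n$ for $n\ge1-\theta$, and $V_n=0$ before. Then (4) becomes
$$V_n-V_{n-1}=b(V_{n-1}-V_{n-\theta})-b\xi_nV_{n-\theta}.$$
Let $Q$ put mass $b$ on each of $1,\dots,\theta-1$. The fundamental solution of the homogeneous equation is the renewal function $G_n=\sum_{j\ge0}Q^{*j}([0,n])$. Therefore
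$$V_n=G_{n+\theta-1}-b\sum_{k=1}^nG_{n-k}\,\xi_kV_{k-\theta}.\tag{9}$$
Wald's identity and monotonicity in $b$ give
$$1\le G_n\le\frac{2(n+\theta)}\theta,\qquad\text{and}\qquad G_n\ge\frac{2(n+1)}\theta\quad\text{if }b=\frac1{\theta-1}.\tag{10}$$

### 6.2 Above the critical window

**Proposition 6.2.** *If $s\to+\infty$, then $\Gamma\zeta_\rho$ converges in law to a mean-one exponential variable.*

**Proof.** *Number of spikes.* Set $\ell=\lceil\theta\Delta/d\rceil$, $\delta=C_0\theta^2/\ell^2$ and $\rho'=(1-\delta)\rho$. By Lemma 5.2, $\ell\nu\to0$ and $\delta\theta d\to0$.

Let $L'$ be the first $n$ with $u([n-\ell+1,n]\cap[1,n])>\rho'$. Lemmas 4.1 and 4.2 give
$$L(\rho')\le L'\le L(\rho).$$
Both outer means are asymptotic to $1/\nu$, by Proposition 5.1 and Lemma 5.2. So the three variables differ by $o_P(1/\nu)$.

Decreasing events of independent variables are positively correlated (Harris's inequality). Hence
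$$\mathbb P(L'>n+m)\ge\mathbb P(L'>n)\,\mathbb P(L'>m+\ell).$$
Together with (7), this shows that every subsequential limit of $\nu L$ has a multiplicative survival function. By (7), $\nu L$ is uniformly integrable, so the limit has mean one. Thus $\nu L$ converges to a mean-one exponential variable.

*A short block.* Choose $\omega$ with $\rho_0=\rho$, which is possible since $\rho>e\theta$. Then $\theta\log(1/\omega)=\tau_-+o(1)$, and the $\xi_k$ are centered. Let $m=\lfloor\theta^{11/10}\rfloor$. The summands in (9) are orthogonal, so for $n\le m$,
$$1\le\mathbb EV_n\le C\theta^{1/10},\qquad\operatorname{Var}V_n\le C\theta^{-7/10}\max_{k\le m}\mathbb EV_k^2.$$
Hence $\operatorname{Var}V_m=O(\theta^{-1/2})$. With probability $1-O(\theta^{-1/2})$ we have $1/2\le V_m\le\theta$, and then
$$-\log U_m=(\tau_-+o(1))\,m/\theta.\tag{11}$$

*Adding the blocks.* Define
$$\tilde t(I)=\int_0^{\rho'}\frac{S_I(u)}{\rho-u}\,\mathrm du.$$
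This equals $-\log Z_I(1/\rho)$ when $u(I)\le\rho'$. Since $\log(1/\delta)=O(\log\theta)$, it is always at most $C\lceil|I|/\theta\rceil\log\theta$. By Lemma 4.1 it is additive up to $O(\log\theta)$ per cut.

By (7), $\mathbb P(u([1,m])>\rho')=O(\theta^{-1/5})$. With (11), this gives
$$\mathbb E\big|\tilde t([1,m])-\tau_-m/\theta\big|=o(m/\theta).$$
Summing over blocks and applying Markov's inequality, we obtain for each fixed $K$
$$\max_{n\le K/\nu}\big|\tilde t([1,n])-\tau_-n/\theta\big|=o_P\big(1/(\nu\theta)\big).$$
Apply this at $M=L(\rho')-1$, where $\tilde t([1,M])=t_M$. Lemma 6.1 with $n_0=1/\nu$ then gives $\Gamma\zeta_\rho=\nu L+o_P(1)$. $\square$

### 6.3 Inside and below the window

For a standard Brownian motion $B$, let $\chi_{a,s_0}$ be the first positive zero of the solution of
$$\mathrm dv=v'\,\mathrm dt,\qquad \mathrm dv'=2v\,(s_0\,\mathrm dt+a\,\mathrm dB),\qquad v(0)=0,\quad v'(0)=1.\tag{12}$$
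Clearly $\chi_{0,-1}=\pi/\sqrt2$. For $a=1$, (12) is the Schrödinger equation with white-noise potential of [11, 15]. The ratio $y=v'/v$ solves $\mathrm dy=(2s_0-y^2)\mathrm dt+2\,\mathrm dB$, and $\chi_{1,s_0}$ is its passage time from $+\infty$ to $-\infty$. The scale and speed formula gives the classical value
$$\mathbb E\chi_{1,s_0}=\frac12\iint_{x<y}e^{s_0(y-x)-(y^3-x^3)/6}\,\mathrm dx\,\mathrm dy=\sqrt{\frac\pi2}\int_0^\infty\frac{e^{s_0w-w^3/24}}{\sqrt w}\,\mathrm dw.\tag{13}$$
The derivative $v'$ must vanish before $v$ returns to zero. Doob's inequality gives $\mathbb E\sup_{u\le t}|v'(u)-1|^2=O(t^3)$, so
$$\mathbb P(\chi_{1,s_0}\le t)=O(t^3)\qquad(t\downarrow0).\tag{14}$$
In particular this law is not exponential.

**Proposition 6.3.** *Let $h^2(\rho/(e\theta)-1)\to s_0$. Suppose either that $h=\theta^{1/3}$ and $a=1$, or that $\log\theta\ll h\ll\theta^{1/3}$, $a=0$ and $s_0=-1$. Then $\zeta_\rho/h$ converges in law to $\chi_{a,s_0}$.*

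**Proof.** Take $\omega=1-1/\theta$, so that $\rho_0=e\theta(1+O(1/\theta))$. Put
$$n_0=\theta h,\quad v_n=\frac{V_n}{2h},\quad g_n=\frac{G_n}{2h},\quad w_k=-2hb\xi_k,\quad q_n=\frac{n+\theta}{n_0}.$$
Then (9) reads
$$v_n=g_{n+\theta-1}+\sum_{k=1}^ng_{n-k}v_{k-\theta}w_k.$$
By (10), $g_n=n/n_0+O(1/h)$ and $q_n\le g_{n+\theta-1}\le2q_n$. The $w_k$ are i.i.d., with mean $(2s_0+o(1))/n_0$, variance $(4a^2+o(1))/n_0$, and centered $L^6$ norm $O(h/\theta)$.

Fix $K$ and consider $n\le Kn_0$. The Burkholder and Gronwall inequalities give $\|v_n\|_6\le Cq_n$. With $y_n=1+\sum_{k=1}^nv_{k-\theta}w_k$, summation by parts yields
$$v_n=g_{n+\theta-1}+\frac1{n_0}\sum_{j=0}^{n-1}(y_j-1)+e_n,\tag{15}$$
where $e_n$ is a sum of the terms $v_{k-\theta}w_k$, $k\le n$, with deterministic coefficients $O(1/h)$.

The centered parts of the $w_k$ contribute to $e_n$ an $L^6$ norm $O(q_n\sqrt{h/\theta})=O(q_n\theta^{-1/3})$. There are only $O(\theta^{4/3})$ indices, so a union bound makes this contribution uniformly $o_P(q_n)$. The means contribute at most
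$$\frac{Cq_n}{hn_0}\sum_{k\le Kn_0}\frac{|v_{k-\theta}|}{q_k}=q_n\,O_P(1/h).$$
Thus $\max_n|e_n|/q_n\to0$ in probability.

The same bounds and (15) give $\max_k\|v_{k-1}-v_{k-\theta}\|_2\to0$. By Doob's inequality, replacing $v_{k-\theta}$ by $v_{k-1}$ in $y_n$ has a uniformly negligible effect. So $(v_n,y_n)$ solves the Euler scheme for (12), driven by the $w_k$, up to errors that tend uniformly to zero in probability.

The driving walks converge to $2s_0t+2aB_t$, with bounded drift and variance. Under these conditions, solutions of a linear stochastic equation converge to the solution of the limit equation [17, Theorem 5.4]. Hence $(v_{\lfloor n_0t\rfloor},y_{\lfloor n_0t\rfloor})$ converges in law to $(v,v')$, locally uniformly.

Equation (15) gives $v_n\ge q_n\big(1-\max_{j<n}|y_j-1|-o_P(1)\big)$, which excludes zeros near the origin. The zeros of $v$ are simple, because a nonzero solution of the linear system (12) never reaches $(0,0)$. Therefore $L/n_0\to\chi_{a,s_0}$, jointly with the paths.

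Let $M=\lfloor(1-\delta)L\rfloor$, with $\delta\downarrow0$ so slowly that $1/h\le v_M\le h$ with high probability. Then $t_M=(1+o(1))M/\theta+O(\log h)$, and Lemma 6.1 completes the proof. $\square$

## 7 Back to the network

By the Markov property, $\max_x\mathbb P_x(T>t)$ is submultiplicative in $t$. If it is at most $1/2$ at some time $t_N$, then $\max_x\mathbb E_xT\le2t_N$, and $T/t_N$ is uniformly integrable over $N$ and $x$. We use this to pass from laws to means.

### 7.1 How long the activity can last

**Theorem 7.1.** *Assume (2) and $\rho/\theta\to c$. Then*
$$\lim\frac1\theta\log\mathbb ET=\lim\frac1\theta\log\max_x\mathbb E_xT=\Lambda(c).$$

**Proof.** Apply Proposition 3.2 with $\kappa=(\Lambda(c)+1)\theta$ and $\varepsilon=\beta^{1/3}$. If $c>e$, Proposition 6.2 gives $\theta^{-1}\log\zeta_{\rho^\pm}\to\Lambda(c)$ in probability, and the result follows.

If $c\le e$, compare $\zeta_{\rho^+}$ with $\zeta_{c'\theta}$ and let $c'\downarrow e$ to get the upper bound. The lower bound holds because the first jump has mean at least $1/(2N)$. $\square$

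Thus, under (2) and for fixed $K>0$, a mean lifetime $e^{K\theta}/\lambda$ requires
$$N\ge\big(\Lambda^{-1}(K)-o(1)\big)\,\theta\,(\lambda/\beta)^2$$
whatever the initial state, and the constant is optimal.

A diagonal argument also gives a statement for fixed rates and a proportional threshold $\theta=\lfloor N\beta^2/c\rfloor$:
$$\lim_{\beta\downarrow0}\ \limsup_{N\to\infty}\big|\theta^{-1}\log\mathbb ET-\Lambda(c)\big|=0.$$

### 7.2 When relaxation is as slow as absorption

Let $\mu_t$ be the law of the headcounts $(z_{i,j})$ at time $t$, conditioned on $T>t$.

**Theorem 7.2.** *Assume (2), $(\log N)^3\ll\theta\ll N^{3/7}$ and $s\to s_0\in\mathbb R$. Then $T/\theta^{1/3}$ converges in law to $\chi_{1,s_0}$, and its mean converges to (13). Moreover, there is $c=c(s_0)>0$ such that, for all large $N$,*
$$\|\mu_t-\mu\|_{TV}\ge c\qquad\text{for every }t\le c\,\mathbb ET.$$

**Proof.** Take $\kappa=2\log N$. Since $\beta\asymp\sqrt{\theta/N}$, the assumptions give $\beta+\sqrt{\beta\kappa/\theta}=o(\theta^{-2/3})$. So we may take $\varepsilon=o(\theta^{-2/3})$ in Proposition 3.2. Both $\rho^\pm$ then have the same limit $s_0$, and Proposition 6.3 gives the convergence. It also gives $\max_x\mathbb E_xT\le C\theta^{1/3}$, so $\gamma\ge\theta^{-1/3}/C$ by (1).

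Fix $\delta>0$ and consider the test function $x\mapsto\mathbb P_x(T>\delta\theta^{1/3})$. Its integral under $\mu$ is at most $e^{-\delta/C}$. For $t\le\delta\theta^{1/3}$, its integral under $\mu_t$ is at least
$$\mathbb P(T>2\delta\theta^{1/3})\ge1-O(\delta^3)-o(1),$$
by (14). For small $\delta$ the difference stays bounded away from zero. $\square$

### 7.3 The exact range of memorylessness

**Theorem 7.3.** *Assume (2) and $(\log N)^3\ll\theta\ll N^{1/5}$. Then $T/\mathbb ET$ converges in law to a mean-one exponential variable if and only if*
$$\frac{\rho-e\theta}{\theta^{1/3}}\to+\infty.$$
*In that case, with the notation (3),*
$$\mathbb ET\sim\max_x\mathbb E_xT\sim\frac1\Gamma=\frac{2\pi\tau_+}{\tau_+-\tau_-}\sqrt{\frac{\tau_+-1}{1-\tau_-}}\;e^{\Delta},$$
*and the extinction rate of the QSD satisfies $\gamma\ge(1-o(1))\Gamma$.*

**Proof.** Since $\theta^2\beta\to0$, we can apply Proposition 3.2 with $\kappa$ a large multiple of $\theta$ and $\sqrt\beta\ll\varepsilon\ll1/\theta$.

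Suppose that $s\to+\infty$. Lemma 5.2 gives $\Gamma(\rho^\pm)\sim\Gamma$ and $1/\Gamma\gg\theta^{1/3}\gg\log N$. Proposition 6.2 and (1) now give all the assertions.

Otherwise, pass to a subsequence along which $s$ has a limit in $[-\infty,\infty)$. A finite limit rules out exponential convergence, by Theorem 7.2 and (14). If $s\to-\infty$, put $h=\theta^{1/3}/\sqrt{|s|}$. Along a further subsequence, one of two cases holds.

If $h\gg\log N$, Proposition 6.3 gives $T/h\to\pi/\sqrt2$ in probability and in mean. So $T/\mathbb ET\to1$.

If $h=O(\log N)$, take any $h'$ with $\log N\ll h'\ll\theta^{1/3}$. Eventually $\rho^+\le e\theta(1-h'^{-2})$, so monotonicity and Proposition 6.3 give $\mathbb ET=O(h')$. Since $h'$ is arbitrary, $\mathbb ET=O(\log N)$. On the other hand, with high probability $N^{1/2-o(1)}>\theta$ neurons receive no mark in $[0,\frac12\log N]$. They remain active and facilitated, so $T>\frac12\log N$. Thus $T/\mathbb ET$ stays bounded away from zero with high probability.

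In neither case is the limit exponential. $\square$

## 8 Conclusion

With a sublinear threshold and short-lived facilitation, the two roots of the limiting moment equation determine the exponential order of the lifetime. In the range of Theorem 7.3 they also determine its prefactor, and memorylessness holds exactly when their distance is much larger than $\theta^{-1/3}$. In the window where they merge, the separation between relaxation and absorption on which the argument of [1] rests fails.

The restrictions $\theta\ll N^{1/5}$ and $\theta\ll N^{3/7}$ come only from Proposition 3.2, and we do not claim that they are optimal. The simulations of [1] have $\lambda<\beta$ and lie outside the regime treated here.

## Appendix: Proof of Lemma 5.2

Put $f(\tau)=\theta\log\tau+\rho e^{-\tau}$. Then
$$f'(\tau_\pm)=0,\qquad f''(\tau_\pm)=\theta(\tau_\pm-1)/\tau_\pm^2,\qquad f(\tau_-)-f(\tau_+)=\Delta.$$
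The maximum of $\tau e^{-\tau}$ is nondegenerate and $\rho/\theta$ is bounded. So, uniformly,
$$1-\tau_-\asymp\tau_+-1\asymp d\asymp\sqrt{\rho/(e\theta)-1},\qquad\frac{\tau f'(\tau)}{(\tau-\tau_-)(\tau-\tau_+)}\asymp\theta\ \text{ on }(0,\tau_+].$$
Hence $\Delta\asymp\theta d^3\asymp s^{3/2}\to\infty$. At each saddle, the Gaussian width $(\theta d)^{-1/2}$ is $o(d)$, and the cubic Taylor term on that scale is $O(\Delta^{-1/2})$.

Use the path from $0$ to $\tau_+$, then to $\tau_++i\pi$, then horizontally to $-\infty+i\pi$.

*Real segment.* Here $f(\tau)-f(\tau_-)\le-c\theta d(\tau-\tau_-)^2$, and the factor $\tau^\theta$ controls the origin. Laplace's method gives
$$\mathcal A:=\int_0^{\tau_+}\tau^{-2}e^f\sim\frac{e^{f(\tau_-)}}{\tau_-^2}\sqrt{\frac{2\pi}{|f''(\tau_-)|}},\qquad\bar\tau:=\frac1{\mathcal A}\int_0^{\tau_+}\tau^{-1}e^f=\tau_-+o(d).$$

*Vertical segment.* With $u=\tau_+$,
$$\operatorname{Re}f(u+iy)-f(u)=-\frac\theta u\int_0^y\Big(\sin v-\frac{uv}{u^2+v^2}\Big)\mathrm dv.$$
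For $v\le1$ the integrand is at least
$$\frac{v^3}3+\frac{v(u-1)(u-v^2)}{(1+v^2)(u^2+v^2)}.$$
For $v\ge1$ it is at least $\sin v-\frac12$, whose integral over $[1,y]$ is nonnegative for $y\le\pi$. So $\operatorname{Re}f(u+iy)-f(u)\le-c\theta(d\,y^2+y^4)$ on $[0,\pi]$, and Laplace's method applies again.

*Horizontal half-line.* For $v\le\tau_+$,
$$\partial_v\operatorname{Re}f(v+i\pi)=\frac{\theta v}{v^2+\pi^2}+\rho e^{-v}\ge c\theta.$$
This part contributes $O(e^{f(\tau_+)-c\theta})$, which is negligible.

Let $\mathcal C$ be the union of the last two pieces. Then
$$\frac{\mathcal J_{\theta-1}}{\mathcal J_{\theta-2}}-\bar\tau=\frac{\int_{\mathcal C}(\tau-\bar\tau)\tau^{-2}e^f}{\mathcal A+\int_{\mathcal C}\tau^{-2}e^f}\sim\frac{id}2\,\frac{\tau_-^2}{\tau_+^2}\sqrt{\frac{|f''(\tau_-)|}{f''(\tau_+)}}\;e^{-\Delta}.$$
Taking imaginary parts gives $\nu\sim\tau_-\Gamma/\theta$. Since $d\asymp(\Delta/\theta)^{1/3}$, this is $o(\theta^{-4/3})$.

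Finally, a relative change $\delta=o(1/(\theta d))$ of $\rho$ is $o(d^2)$, and moves $\tau_\pm$ by $O(|\delta|/d)=o(d)$. It changes $\Delta$ by $o(1)$, because $\rho\,\partial_\rho\Delta=\theta d/(\tau_-\tau_+)$. This proves the last assertion. $\square$
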